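\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short Proofs of the Optimality Conditions and Interpolation Error Formulas in Time-Limited Model Order Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Limited Time Iterative Rational Krylov Algorithm (LT-IRKA) of Das, Krishnaswamy and Majhi rests on two theorems. The first says that a real $H_2(\tau)$ optimal reduced model with diagonalizable state matrix satisfies tangential Hermite interpolation conditions. The second gives the interpolation errors of a time-limited rational Krylov projection, at interpolation points outside the reduced spectrum. This paper gives short, self-contained proofs of both. The first follows by differentiating a holomorphic extension of the cost under the integral sign. The second follows from one residual identity and its derivative. Neither proof needs the full system to be stable or diagonalizable. Both theorems are stated with transposes, and one missing matrix inverse is restored. Two examples show that the original statements can fail at non-real points if their stars are read as conjugate transposes.
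\end{abstract}

\section{Introduction}

Model order reduction replaces a large linear system by a small one with nearly the same input-output behaviour. When the error is measured in the $H_2$ norm, the problem is non-convex, and most algorithms aim at its first-order necessary conditions. These conditions have an interpolation form \citep{meier} and a Lyapunov form \citep{wilson}. Their relation is studied in \citet{gugercin} and \citet{vandooren}. The Iterative Rational Krylov Algorithm (IRKA) of \citet{gugercin} satisfies them upon convergence.

If only a finite interval $[0,\tau]$ matters, one can use time-limited balanced truncation \citep{gawronski} or minimize the time-limited norm $H_2(\tau)$. For this norm, \citet{goyal} obtain Lyapunov based optimality conditions and \citet{sinani} obtain interpolation based ones. \citet{das21} derive the latter again (their Theorem 3.2) and propose LT-IRKA. This algorithm meets the conditions only approximately, and their Theorem 4.1 gives the errors exactly.

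We know of three derivations of the time-limited interpolation conditions. \citet{sinani} expand both systems in pole-residue form, assuming that the full system also has simple poles. They integrate the cost in closed form, differentiate the resulting double sums, and identify the derivatives by a further lemma. \citet{das21}, following \citet{breiten}, compute inner products and norms of exponentials and then argue by contradiction with a separate perturbation for each condition. Both derivations vary a non-real mode independently of its conjugate, which leaves the class of real systems. \citet{das22} stay within real systems, at the cost of Sylvester equations and the Fr\'echet derivative of the matrix exponential. For the infinite horizon and related $L_2$ problems, \citet{mlinaric} differentiate under the integral sign with Wirtinger calculus, assuming optimality among complex models.

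Our proof uses the variables of \citet{sinani}, but never evaluates the integral. The cost is written with squares in place of squared moduli, a standard device for real least squares problems (see \citealp{draisma}). It is then holomorphic, so a real minimizer is stationary in every complex direction. For a diagonalizable reduced model, the partial derivatives with respect to poles and residue directions are the interpolation errors themselves, up to factors $\pm2$. No auxiliary lemma, perturbation estimate, matrix equation or distinction between real and complex poles is needed.

For the error formulas, \citet{das21} expand the right and left errors separately. They then rearrange each expansion around a product of two frequency dependent projectors, as in \citet{antoulas}, and differentiate. We differentiate one linear identity for the state error instead. The projectors enter only as constant matrices, and the left-hand formulas follow by transposition. Both theorems are due to the authors cited above; the contribution here is the simpler proofs.

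Section \ref{sec:prelim} fixes notation. Section \ref{sec:opt} proves the optimality conditions and Section \ref{sec:err} the error formulas. Section \ref{sec:ex} shows why the convention on transposes matters, and Section \ref{sec:end} concludes. All numbers quoted from \citet{das21}, and all comments on that paper, refer to the arXiv version of October 2021.

\section{Preliminaries}\label{sec:prelim}

Fix $0<\tau<\infty$. The full system is
\[
\dot x=Ax+Bu,\qquad y=Cx,
\]
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. Its impulse response is $g(t)=Ce^{At}B$. A reduced model of order $r$ is a triple $(\hat A,\hat B,\hat C)$ of sizes $r\times r$, $r\times m$ and $p\times r$, with impulse response $\hat g(t)=\hat Ce^{\hat At}\hat B$. Put
\[
h=g-\hat g,\qquad \|h\|_{H_2(\tau)}^2=\int_0^\tau\|h(t)\|_F^2\,dt .
\]
The superscript $T$ denotes the transpose without conjugation, also for complex matrices.

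\paragraph*{Limited time transfer functions:}
Let
\[
K(s)=\int_0^\tau e^{-st}e^{At}\,dt,\qquad G_\tau(s)=CK(s)B,
\]
and define $\hat K$ and $\hat G_\tau$ in the same way for the reduced model. These functions are entire. The error $E=G_\tau-\hat G_\tau$ satisfies
\begin{equation}\label{eq:E}
E(s)=\int_0^\tau h(t)e^{-st}\,dt,\qquad E'(s)=-\int_0^\tau t\,h(t)e^{-st}\,dt .
\end{equation}
The fundamental theorem of calculus gives
\begin{equation}\label{eq:K}
(sI-A)K(s)=K(s)(sI-A)=I-e^{-s\tau}e^{A\tau},
\end{equation}
and likewise for $\hat K$ and $\hat A$.

\section{Interpolation based $H_2(\tau)$ optimality conditions}\label{sec:opt}

\paragraph*{Pole-residue form:}
Suppose that $\hat A=R\diag(\lambda_1,\dots,\lambda_r)R^{-1}$. Let $c_k$ be the $k$th column of $\hat CR$ and $b_k^T$ the $k$th row of $R^{-1}\hat B$. Thus
\begin{equation}\label{eq:param}
\hat A=R\diag(\lambda_1,\dots,\lambda_r)R^{-1},\quad
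\hat B=R\,[b_1\ \cdots\ b_r]^T,\quad
\hat C=[c_1\ \cdots\ c_r]\,R^{-1},
\end{equation}
and hence
\begin{equation}\label{eq:modal}
\hat g(t)=\sum_{k=1}^r c_kb_k^Te^{\lambda_kt}.
\end{equation}

\begin{theorem}[\citealp{sinani}; \citealp{das21}, Theorem 3.2]\label{thm:opt}
Let the real triple $(\hat A,\hat B,\hat C)$ be a local minimizer of $\|g-\hat g\|_{H_2(\tau)}$ among real triples of order $r$. Assume that $\hat A$ is diagonalizable, and define $\lambda_k,b_k,c_k$ by \eqref{eq:param}. Then, for $k=1,\dots,r$,
\begin{align}
G_\tau(-\lambda_k)b_k&=\hat G_\tau(-\lambda_k)b_k,\label{eq:opt1}\\
c_k^TG_\tau(-\lambda_k)&=c_k^T\hat G_\tau(-\lambda_k),\label{eq:opt2}\\
c_k^TG_\tau'(-\lambda_k)b_k&=c_k^T\hat G_\tau'(-\lambda_k)b_k.\label{eq:opt3}
\end{align}
\end{theorem}

\begin{proof}
For complex triples $(A_1,B_1,C_1)$ of order $r$, define
\[
J(A_1,B_1,C_1)=\int_0^\tau\sum_{i,j}\Big(\big[g(t)-C_1e^{A_1t}B_1\big]_{ij}\Big)^2dt .
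\]
The integrand is entire in $t$ and the matrix entries, and the interval is compact. So $J$ is entire and may be differentiated under the integral sign. On real triples, $J$ is the squared $H_2(\tau)$ error. A complex partial derivative can be computed with real increments, so all complex partial derivatives of $J$ vanish at $(\hat A,\hat B,\hat C)$.

Now fix $R$ and regard the $\lambda_k,b_k,c_k$ in \eqref{eq:param} as independent complex variables. Formula \eqref{eq:modal} remains valid. By the chain rule, the derivatives of $J$ in these variables also vanish at the minimizer. By \eqref{eq:modal} and \eqref{eq:E}, they are
\begin{align*}
\frac{\partial J}{\partial c_k}&=-2\int_0^\tau h(t)b_k\,e^{\lambda_kt}\,dt=-2E(-\lambda_k)b_k,\\
\frac{\partial J}{\partial b_k^T}&=-2\int_0^\tau c_k^Th(t)\,e^{\lambda_kt}\,dt=-2c_k^TE(-\lambda_k),\\
\frac{\partial J}{\partial\lambda_k}&=-2\int_0^\tau c_k^Th(t)b_k\,te^{\lambda_kt}\,dt=2c_k^TE'(-\lambda_k)b_k.\qedhere
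\end{align*}
\end{proof}

\begin{remark}
\citet{das21} assume a global minimizer with $r$ simple poles. This is a special case, whether the competing models are real or complex. With $r$ simple poles, the factors $b_k$ and $c_k$ of each residue are unique up to nonzero scalars, so the conditions hold for every choice of them. The theorem also applies if the reduced models are required to be asymptotically stable or minimal, since both requirements are open.
\end{remark}

\begin{remark}\label{rem:conj}
\citet{das21} write the residues as $\hat c_k\hat b_k^*$. With the star read as a transpose, their (32)--(34) are \eqref{eq:opt1}--\eqref{eq:opt3}. With the star read as a conjugate transpose, we may take $\hat c_k=c_k$ and $\hat b_k=\bar b_k$. Since $h$ is real, $\overline{E(s)}=E(\bar s)$, and conjugating \eqref{eq:opt1}--\eqref{eq:opt3} gives
\[
E(-\bar\lambda_k)\hat b_k=0,\qquad
\hat c_k^*E(-\bar\lambda_k)=0,\qquad
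\hat c_k^*E'(-\bar\lambda_k)\hat b_k=0 .
\]
The bar on $\lambda_k$ is absent from their statement. Example 1 shows that it is needed under this second reading.
\end{remark}

\section{Interpolation errors over a restricted time-interval}\label{sec:err}

Let $V,Z\in\mathbb C^{n\times r}$ satisfy $Z^TV=I$, and set
\begin{equation}\label{eq:proj}
\hat A=Z^TAV,\qquad \hat B=Z^TB,\qquad \hat C=CV,\qquad \Pi=VZ^T .
\end{equation}
This reduced model need not be real or optimal. For a point $\sigma\in\mathbb C$ and directions $b\in\mathbb C^m$, $c\in\mathbb C^p$, consider the conditions
\begin{align}
K(\sigma)Bb&\in\Ran V,\label{eq:right}\\
K(\sigma)^TC^Tc&\in\Ran Z.\label{eq:left}
\end{align}
If $\sigma$ is not an eigenvalue of $A$, then \eqref{eq:K} gives
\begin{equation}\label{eq:closed}
K(\sigma)=(\sigma I-A)^{-1}(I-e^{-\sigma\tau}e^{A\tau}).
\end{equation}
So the vectors in \eqref{eq:right} and \eqref{eq:left} are those from which LT-IRKA builds its bases $V$ and $W$. It takes $Z^T=(W^TV)^{-1}W^T$, so $\Ran Z=\Ran W$ and both conditions hold at each of its interpolation points.

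\begin{theorem}[\citealp{das21}, Theorem 4.1]\label{thm:err}
Let the reduced model be given by \eqref{eq:proj}, and assume that $\sigma$ is not an eigenvalue of $\hat A$. Put
\[
M=\sigma I-A,\quad N=(\sigma I-\hat A)^{-1},\quad P=VNZ^TM,\quad Q=MVNZ^T .
\]
If \eqref{eq:right} holds, then
\begin{equation}\label{eq:err1}
E(\sigma)b=e^{-\sigma\tau}CVNZ^T(e^{A\Pi\tau}-e^{A\tau})Bb .
\end{equation}
If \eqref{eq:left} holds, then
\begin{equation}\label{eq:err2}
c^TE(\sigma)=e^{-\sigma\tau}c^TC(e^{\Pi A\tau}-e^{A\tau})VNZ^TB .
\end{equation}
If both hold, then
\begin{equation}\label{eq:err3}
c^TE'(\sigma)b=R_{P_1}+R_{P_2}=R_{Q_1}+R_{Q_2},
\end{equation}
where
\begin{align*}
R_{P_1}&=-e^{-\sigma\tau}c^TCV(\tau N+N^2)Z^T(e^{A\Pi\tau}-e^{A\tau})Bb,\\
R_{P_2}&=e^{-\sigma\tau}c^TCe^{A\tau}(I-P)K'(\sigma)Bb,\\
R_{Q_1}&=-e^{-\sigma\tau}c^TC(e^{\Pi A\tau}-e^{A\tau})V(\tau N+N^2)Z^TBb,\\
R_{Q_2}&=e^{-\sigma\tau}c^TCK'(\sigma)(I-Q)e^{A\tau}Bb .
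\end{align*}
\end{theorem}

\begin{proof}
Let $d(s)=K(s)Bb-V\hat K(s)\hat Bb$, so that $E(s)b=Cd(s)$. We have $Z^T(sI-A)V=sI-\hat A$. Also $\hat AZ^T=Z^TA\Pi$, and hence $e^{\hat A\tau}Z^T=Z^Te^{A\Pi\tau}$. Applying \eqref{eq:K} to both terms of $d$ therefore gives, for all $s$,
\begin{equation}\label{eq:res}
Z^T(sI-A)\,d(s)=e^{-s\tau}\delta,\qquad \delta=Z^T(e^{A\Pi\tau}-e^{A\tau})Bb .
\end{equation}
By \eqref{eq:right}, $d(\sigma)=V\xi$ for some $\xi$. Then \eqref{eq:res} gives $\xi=e^{-\sigma\tau}N\delta$, which proves \eqref{eq:err1}.

Differentiate \eqref{eq:res} at $\sigma$ and use $Z^Td(\sigma)=\xi$ to obtain
\[
Z^TMd'(\sigma)=-e^{-\sigma\tau}(\tau I+N)\delta .
\]
Multiplying on the left by $c^TCVN$ yields $c^TCPd'(\sigma)=R_{P_1}$.

Next, $Z^TMV=N^{-1}$ implies $(I-P)V=0$ and $Z^TM(I-P)=0$. The first relation gives $(I-P)d'(\sigma)=(I-P)K'(\sigma)Bb$. The second, with \eqref{eq:K} and \eqref{eq:left}, gives
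\[
c^TC(I-e^{-\sigma\tau}e^{A\tau})(I-P)=c^TCK(\sigma)M(I-P)=0 .
\]
Hence $c^TC(I-P)d'(\sigma)=R_{P_2}$. Adding the two parts proves the first equality in \eqref{eq:err3}.

Finally, replace $(A,B,C,V,Z,b,c)$ by $(A^T,C^T,B^T,Z,V,c,b)$. This exchanges \eqref{eq:right} and \eqref{eq:left}, transposes $E$, $K$, $N$ and $\Pi$, and turns $P$ into $Q^T$. After transposition, the two identities just proved become \eqref{eq:err2} and $c^TE'(\sigma)b=R_{Q_1}+R_{Q_2}$.
\end{proof}

\begin{remark}
\citet{das21} also assume that $\sigma$ is not an eigenvalue of $A$. Differentiating \eqref{eq:closed} then gives
\[
K'(\sigma)=M^{-2}\big((\tau M+I)e^{-\tau M}-I\big).
\]
Also, $\tau N+N^2=N^2(\tau(\sigma I-\hat A)+I)$. With these substitutions, \eqref{eq:err1}--\eqref{eq:err3} are their (44)--(47), the star being read as a transpose. The only difference is the inverse on $\sigma I-\hat A$. It is missing from their (45), although it appears in (51) of their proof.
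\end{remark}

\begin{remark}
For a version with conjugate transposes, apply Theorem \ref{thm:err} with $\bar Z$ and $\bar c$ in place of $Z$ and $c$. Every $T$ in the formulas becomes a star, and \eqref{eq:left} becomes $K(\bar\sigma)^TC^Tc\in\Ran Z$. Under this reading the left Krylov space, (41) in \citet{das21}, should be formed at the points $\bar\sigma_i$. Example 2 shows that this change cannot be omitted in general.
\end{remark}

\begin{remark}
The step $d(\sigma)=V\xi$ is the classical argument for interpolation by rational Krylov projection \citep{grimme,antoulas}. In the classical setting the projected residual is zero. Identity \eqref{eq:res} shows that a finite horizon adds just one boundary term, from $t=\tau$.
\end{remark}

\section{Examples}\label{sec:ex}

The proofs above do not depend on this section. Here the star denotes the conjugate transpose. In both examples $A$ is Hurwitz, as \citet{das21} assume.

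\paragraph*{Example 1:}
Take $m=r=2$, $p=3$ and any $\tau>0$. Let
\[
\hat A=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix},\qquad
\Phi(t)=e^{\hat At}=e^{-t}\begin{bmatrix}\cos t&\sin t\\-\sin t&\cos t\end{bmatrix}.
\]
Let $\mathcal S$ be the real space of $1\times2$ rows with entries in the span of $e^{-t}\cos t$ and $e^{-t}\sin t$, with the inner product of $L^2(0,\tau)$. Since $\dim\mathcal S=4$, there is a nonzero $q\in\mathcal S$ orthogonal to both rows of $\Phi$. Scale it so that $\|q\|^2\le\alpha$, where $\alpha=\int_0^\tau e^{-2t}dt$, and put
\[
g=\begin{bmatrix}\Phi\\ q\end{bmatrix},\qquad \hat g=\begin{bmatrix}\Phi\\ 0\end{bmatrix}.
\]
Then $g$ has a real realization with $A=\diag(\hat A,\hat A)$, one block for each column, and $\int_0^\tau gg^Tdt=\diag(\alpha,\alpha,\|q\|^2)$.

Consider any real or complex model of order two, with output matrix $C_1$ and impulse response $g_1$. Choose a unit vector $z\in\mathbb C^3$ with $z^*C_1=0$. Then
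\[
\|g-g_1\|_{H_2(\tau)}^2\ge\int_0^\tau\|z^*g(t)\|^2dt\ge\|q\|^2=\|g-\hat g\|_{H_2(\tau)}^2 .
\]
So $\hat g$ is a global minimizer, with simple poles $-1\pm i$.

Its residue at $\lambda=-1+i$ is $cb^T=c\hat b^*$, where $c=\frac12(1,i,0)^T$, $b=(1,-i)^T$ and $\hat b=\bar b$. The last row of $E(-\lambda)$ is $\int_0^\tau q(t)e^{\lambda t}dt$. It is nonzero, since otherwise $q$ would be orthogonal to all of $\mathcal S$. Theorem \ref{thm:opt} gives $E(-\lambda)b=0$, and $b,\hat b$ form a basis of $\mathbb C^2$. Therefore $E(-\lambda)\hat b\ne0$, and the bar in Remark \ref{rem:conj} cannot be dropped.

\paragraph*{Example 2:}
Take $A=\diag(-1,-2)$, $B=I$, $C=[1\ \ 1]$, $r=1$ and $\tau=2\pi$, with $\sigma=i$, $b=(1,0)^T$ and $c=1$. Then $K(\sigma)=\diag(\kappa_1,\kappa_2)$, where
\[
\kappa_1=\frac{1-e^{-2\pi}}{1+i},\qquad \kappa_2=\frac{1-e^{-4\pi}}{2+i}.
\]
Forming both Krylov spaces at $\sigma$ gives $V=(1,0)^T$ and $W=(\kappa_1,\kappa_2)^T$. Project with $Z^*=(W^*V)^{-1}W^*$, so that $\hat A=-1$.

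Suppose that \eqref{eq:err2} held with stars in place of transposes. Its right side and $c^*\hat G_\tau(\sigma)$ are both multiples of $Z^*B=Z^*$. Then $c^*G_\tau(\sigma)=(\kappa_1,\kappa_2)$ would be a multiple of $(\bar\kappa_1,\bar\kappa_2)$, and $\kappa_1/\kappa_2$ would be real. But this ratio is a positive multiple of $3-i$.

\section{Conclusion}\label{sec:end}

For a real local minimizer with diagonalizable state matrix, the $H_2(\tau)$ interpolation conditions express the vanishing of the partial derivatives of one entire function. For a time-limited rational Krylov projection, the errors at an interpolation point outside the reduced spectrum follow from identity \eqref{eq:res}, its derivative and transposition. Both arguments keep $G_\tau$ in integral form, so neither needs any assumption on the spectrum of the full system.

\end{document}
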